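# Marginally Consistent Priors for Vertex-Series-Parallel Partial Orders: A Classification and Exact Control of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian inference for a hierarchy from rank data calls for a prior which is marginally consistent, can be evaluated, and does not prejudge depth. Jiang, Nicholls and Lee (2023) gave a one-parameter consistent family on vertex-series-parallel partial orders (VSPs), whose mass function is a product over the nodes of the decomposition tree. We find all consistent priors of this kind, allowing the weight of a node to be any positive function of its type, degree and size. They form a two-parameter family, given in closed form, with the earlier prior on its boundary. Every mixture of them has depth $o(n)$ on $n$ actors. We then construct consistent priors which give positive probability to every VSP and whose depth is exactly uniform on $\{1,\dots,n\}$ for every $n$. Any beta-binomial depth distribution can be obtained in the same way. Given one integer hyperparameter, the mass function is an explicit finite sum, computable in polynomial time.

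## 1 Introduction

A partial order can describe a hierarchy in which some pairs of actors are unranked. When observed rank lists are modelled as linear extensions of that order, the likelihood involves counting linear extensions. For VSPs this count is fast, which makes them a convenient parameter space.

The prior should be *marginally consistent*, so that beliefs about a group of actors do not depend on who else is included. Jiang, Nicholls and Lee (2023, Theorem 1) show that a uniform binary tree with independent series and parallel labels gives a consistent VSP prior, and they calculate its mass function. They also want the prior distribution of *depth*, the length of the longest chain, to be flat, and they tune a hyperprior experimentally for this purpose. The latent-variable priors of Jiang and Nicholls (2024), Nicholls et al. (2025) and Li et al. (2026) pursue the same aims for general partial orders. Their mass functions are integrals, and their control of depth is approximate.

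Related objects appear in probability. The comparability graph of the VSP prior above is a sample from the Brownian cographon (Stufler, 2021; Bassino et al., 2022a). Its depth is therefore $o(n)$ (Bassino et al., 2022b), with a growth exponent found by Adhikari et al. (2025). Other consistent models come from stable trees (Marchal, 2008; Bassino et al., 2020) and from Poisson–Dirichlet substitution (Stufler, 2026). McCullagh, Pitman and Winkel (2008) classify consistent trees of product form. Their result does not apply to VSPs, since deleting an actor can merge two nodes of the decomposition tree which both still branch.

Random threshold graphs have binomial clique numbers (Diaconis, Holmes and Janson, 2008; Reilly and Scheinerman, 2009), so mixing them gives a consistent prior with uniform depth. However, that prior excludes some VSPs on four actors, such as two parallel chains of length two.

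**Contributions.** Theorem 1 extends the theorem of Jiang, Nicholls and Lee to two parameters and proves a converse: there are no other consistent priors of product form. The construction puts independent labels on Marchal's trees, as in the stable permutons of Bassino et al. (2020). Our contribution is the converse, together with the VSP mass function. Proposition 1 shows that no hyperprior on this family keeps depth flat as $n$ grows.

Theorem 2 and Corollary 1 go outside this class. They show that marginal consistency, full support and an exactly uniform depth distribution can hold together at every $n$, with an explicit mass function. We know of no earlier prior, on VSPs or on general partial orders, with these three properties.

### 1.1 Background

Let $[n]=\{1,\dots,n\}$. For a partial order $h$, write $|h|$ for its number of actors, $h[o]$ for its restriction to a set $o$, and $D(h)$ for its depth. The *parallel* composition $h_1\oplus h_2$ is the disjoint union. The *series* composition $h_1\otimes h_2$ also places every actor of $h_1$ above every actor of $h_2$. VSPs are the orders built from single actors by these operations, and $\mathcal V_{[n]}$ is the set of VSPs on $[n]$.

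A *decomposition tree* is a rooted tree whose leaves are the actors. Each internal node has at least two children and a type, $S$ or $P$, and the children of an $S$-node are ordered. Two actors are comparable exactly when their most recent common ancestor has type $S$. The order of its children then gives their relation.

Each VSP has exactly one decomposition tree in which adjacent internal nodes have different types (Valdes, 1978; Valdes, Tarjan and Lawler, 1979). This is its *multi-decomposition tree* (MDT). It is obtained from any other decomposition tree by contracting the edges between nodes of equal type. Let $S(v)$ and $P(v)$ be the sets of $S$- and $P$-nodes in the MDT of $v$. Node $i$ has $c_i$ children, of which $l_i$ are leaves, and it has $n_i$ descendant leaves.

**Definition 1 (Marginal consistency).** A family $(\pi_n)_{n\ge1}$ of distributions on orders on $[n]$, each invariant under relabelling, is *marginally consistent* if $v\sim\pi_{n+1}$ implies $v[[n]]\sim\pi_n$.

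By relabelling and iteration, the same then holds for restriction to any non-empty subset. The prior of Jiang, Nicholls and Lee is

$$
\pi_n(v\mid q)=\frac1{(2n-3)!!}\prod_{i\in P(v)}(1-q)^{c_i-1}(2c_i-3)!!\prod_{j\in S(v)}\Big(\frac q2\Big)^{c_j-1}\mathcal C_{c_j-1},\tag{1}
$$

where $\mathcal C_s$ is a Catalan number. We write $(x)_n=x(x+1)\cdots(x+n-1)$.

## 2 Product-form VSP priors

Formula (1) is easy to evaluate because each node contributes one factor. We keep this property, and let the factor depend on the size of the node as well as its degree.

**Definition 2 (Product form).** A family of VSP priors has *product form* if there are positive numbers $A(k,n)$ and $B(k,n)$, for $2\le k\le n$, and normalising constants $Z_n$, such that

$$
\pi_n(v)=\frac1{Z_n}\prod_{i\in P(v)}A(c_i,n_i)\prod_{j\in S(v)}\frac{B(c_j,n_j)}{c_j!}.
$$

For real $\lambda$, set

$$
\varphi_j=\prod_{i=1}^{j-2}\big(i(\lambda-1)-1\big)\quad(j\ge2),\qquad Z_n(\lambda)=\prod_{i=0}^{n-2}(1+i\lambda).
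$$

Define the polynomials

$$
W_k(x)=\sum\Big(k-1+\sum_j r_j\Big)!\ \prod_{j\ge2}\frac1{r_j!}\Big(\frac{x\varphi_j}{j!}\Big)^{r_j},\tag{2}
$$

where the sum is over integers $r_2,r_3,\dots\ge0$ with $\sum_j(j-1)r_j=k-1$. Thus $W_1=1$, $W_2=x$ and $W_3=3x^2+(\lambda-2)x$.

**Theorem 1.** *For $0<q<1$ and $\lambda\ge2$,*

$$
\pi_n(v\mid q,\lambda)=\frac1{Z_n(\lambda)}\prod_{i\in P(v)}W_{c_i}(1-q)\prod_{j\in S(v)}\frac{W_{c_j}(q)}{c_j!}\tag{3}
$$

*is a marginally consistent family of priors of product form. Conversely, every marginally consistent family of product form equals (3) for exactly one pair $(q,\lambda)\in(0,1)\times[2,\infty)$.*

**Proof (Theorem 1).** The proof has three parts, given in Appendix A. Proposition 2 constructs a consistent family by growing a tree. Proposition 3 sums over the trees representing a VSP and obtains (3). Proposition 4 proves the converse. There we show that consistency forces the weights to be independent of size and determines them from two numbers, and that positivity forces $\lambda\ge2$. ∎

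At $\lambda=2$ we have $W_k(x)=(2k-3)!!\,x^{k-1}$. Since $(2k-3)!!/k!=2^{1-k}\mathcal C_{k-1}$, formula (3) then reduces to (1). In general,

$$
\Pr(1,2\text{ comparable})=q,\qquad \Pr(1,2,3\text{ form an antichain})=1-q-\frac{3q(1-q)}{1+\lambda}.\tag{4}
$$

So $\lambda$ changes the dependence between pairs while leaving the distribution of each pair fixed. It does not solve the problem of depth.

**Proposition 1.** *Under any mixture of the priors (3) by a fixed distribution on $(0,1)\times[2,\infty)$, we have $\mathbb E D(v)/n\to0$. Hence the total variation distance between the distribution of $D(v)$ and the uniform distribution on $[n]$ tends to one.*

The proof is in Appendix A.4. The case $\lambda=2$ follows from Bassino et al. (2022b), whose argument, like ours, uses self-similarity.

## 3 VSP priors with exact depth distributions

Fix $\alpha,\beta>0$. A *Pólya word* is generated by drawing $\rho\sim\mathrm{Beta}(\alpha,\beta)$ and then independent letters, each $S$ with probability $\rho$ and $P$ otherwise. For any word, let $s_i$ count the letters $S$ among its first $i$ letters. For a Pólya word, $s_i$ has the beta-binomial distribution

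$$
p_i(s)=\binom is\frac{(\alpha)_s(\beta)_{i-s}}{(\alpha+\beta)_i},\qquad 0\le s\le i.
$$

Our target is $D(v)-1\sim p_{n-1}$. This is uniform when $\alpha=\beta=1$.

Fix also an integer $m\ge1$ and a *reference prior* $\pi=\pi(\cdot\mid q,\lambda)$, for example (1). We mix two models. The first can produce every VSP on at most $m$ actors. The second cancels the error in the depth distribution of the first, for all $n$ at once.

### 3.1 The generative model

To *add an actor with letter $S$* is to place it above all actors already present. To add it with letter $P$ is to leave it unrelated to them.

**Definition 3 (Cell model).** Take *core cells* $1,\dots,2m$ and two *outer cells* labelled $S$ and $P$. Draw cell probabilities from $\mathrm{Dirichlet}(1,\dots,1,\alpha,\beta)$. Given these, each actor independently receives a cell and an independent uniform time in $[0,1]$. The actors in core cells are ordered using an independently chosen *template* of one of two kinds.

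* For a **word template** $u\in\{S,P\}^{2m}$, add the actors of cells $2m,2m-1,\dots,1$ in turn, using letter $u_i$ for cell $i$.
* For an **order template** $w\in\mathcal V_{[m]}$, start with the actors of cells $m+1,\dots,2m$. An actor in cell $m+i$ lies above one in cell $m+j$ exactly when $i\succ_w j$. Then add the actors of cells $m,\dots,1$ with letter $S$.

Actors added from the same cell are taken in time order. Finally, add all the outer actors in time order, each with the letter of its cell.

The order template will be drawn from $\pi_m$. To specify the word template, define numbers $\gamma_i(s)$ by expanding the polynomial

$$
\begin{aligned}
\Gamma(X,Y)&=\sum_{j=0}^mY^j+\sum_{1\le d\le k\le m}\binom mk\pi_k(D=d)\,X^d(X-1)^{k-d}\,Y^{m-d+1}(Y-1)^{d-1}\\
&=\sum_{0\le s\le i\le 2m}\gamma_i(s)X^{i-s}Y^s .
\end{aligned}\tag{5}
$$

Set

$$
\delta=\min_{0\le s\le i<2m}p_i(s)\frac{\min(\alpha+s,\ \beta+i-s)}{\alpha+\beta+i},\qquad
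\varepsilon=3^{-m}\delta,\qquad
\nu_i(s)=\frac{p_i(s)-\varepsilon\gamma_i(s)}{1-\varepsilon}.\tag{6}
$$

Take $U$ uniform on $(0,1)$ and put

$$
s_i=\min\{s:\nu_i(0)+\dots+\nu_i(s)\ge U\},\qquad 0\le i\le2m.\tag{7}
$$

Proposition 5 shows that these are the letter counts of a word. We call it the *compensating word*.

**Definition 4 (Exact-depth prior).** The prior $\Pi^{(m)}_n$ is the distribution of the cell model on $[n]$ when the template is $w\sim\pi_m$ with probability $\varepsilon$, and is the compensating word otherwise.

### 3.2 The mass function and main result

An actor can be *peeled* with letter $S$ if it is above all other actors, and with letter $P$ if it is unrelated to all of them. A lone actor can be peeled with either letter. For a word $e$, possibly empty, let $N_e(v)$ count the sequences of actors that can be peeled from $v$ in turn with the letters of $e$. Let $v_e$ be the order left over, and let $s(e)$ count the letters $S$ in $e$.

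While two or more actors remain, at most one letter is available, and the actors that can be peeled are interchangeable. So $v_e$ is defined up to isomorphism, $N_e(v)$ is the product of the successive numbers of choices, and at most $|v|+2$ words have $N_e(v)>0$. The sums below are restricted to these words.

Let $J(e,u)$ count the sequences $1\le i_1\le\dots\le i_{|e|}\le2m$ with $u_{i_r}=e_r$ for all $r$. With $u$ the compensating word, define

$$
K(h)=\sum_{|e|=|h|}N_e(h)\,\mathbb E J(e,u),\qquad
L(h)=\sum_{j\ge0}N_{S^j}(h)\binom{m+j-1}{j}H(h_{S^j}).\tag{8}
$$

Here $H(h)=1$ if $|h|=0$, $H(h)=m$ if $|h|=1$, and otherwise

$$
H(h)=\sum_{k=1}^m\frac{m!}{(m-k)!\,Z_k(\lambda)}\,[x^k]
\prod_{j\in S(h)}\frac{x^{l_j}W_{c_j}(q)}{c_j!}
\prod_{i\in P(h)}\sum_r\Lambda(l_i,r)\,x^rW_{c_i-l_i+r}(1-q).\tag{9}
$$

The inner sum is over the non-zero Lah numbers: $\Lambda(0,0)=1$, and $\Lambda(l,r)=\binom{l-1}{r-1}l!/r!$ for $1\le r\le l$.

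**Theorem 2.** *For every $m\ge1$ the following hold.*

1. *The family $(\Pi^{(m)}_n)_{n\ge1}$ is a marginally consistent family of VSP priors.*
2. *For all $1\le d\le n$, $\ \Pi^{(m)}_n(D=d)=p_{n-1}(d-1)$.*
3. *If $n\le m$, then $\Pi^{(m)}_n(v)>0$ for all $v\in\mathcal V_{[n]}$. Moreover $\Pi^{(n)}_n(v)\ge c^n\pi_n(v)$, where $c>0$ depends only on $\alpha$ and $\beta$.*
4. *For all $n$ and $v\in\mathcal V_{[n]}$,*
$$
\Pi^{(m)}_n(v)=\frac1{(2m+\alpha+\beta)_n}\sum_eN_e(v)\frac{(\alpha)_{s(e)}(\beta)_{|e|-s(e)}}{|e|!}\Big\{(1-\varepsilon)K(v_e)+\varepsilon L(v_e)\Big\}.\tag{10}
$$
*This can be evaluated in a number of arithmetic operations polynomial in $n$ and $m$.*

**Proof (Theorem 2).** The details are in Appendix B. Proposition 5 shows that the model is well defined, and Proposition 6 gives parts 1 and 3. Part 2 is Proposition 7. Its main observation is that the depth distribution under a random word depends only on the separate distributions of $s_1,\dots,s_{2m}$, and does so linearly. The order template acts like a word for which these are the signed distributions $\gamma_i$. The mixture therefore acts like a Pólya word. Proposition 8 gives part 4. ∎

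A hyperprior on $m$ gives full support at every sample size.

**Corollary 1.** *Take $\alpha=\beta=1$ and $\Pi_n=\sum_{m\ge1}2^{-m}\Pi_n^{(m)}$. This family is marginally consistent, and for all $n$, $d\in[n]$ and $v\in\mathcal V_{[n]}$,*

$$
\Pi_n(D=d)=\frac1n,\qquad \Pi_n(v)\ge(c/2)^n\,\pi_n(v\mid q,\lambda)>0.
$$

**Proof (Corollary 1).** Parts 1 and 2 of Theorem 2 are preserved by mixing. For the inequality, keep only the term $m=n$. ∎

Propositions 5–7 use the VSP structure of $\pi$ only to identify the support. We may therefore take $\pi$ to be any marginally consistent family with full support on general partial orders. The construction then gives a consistent prior with exactly uniform depth and positive mass on every partial order.

## 4 Discussion and Conclusion

Theorem 1 settles how far (1) can be generalised using positive node weights that depend on type, degree and size. There is exactly one further parameter. Weights which vanish, or which depend on the separate sizes of the children, are outside this classification.

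By Proposition 1, the approximately flat depth obtained by tuning a hyperprior on (1) at one value of $n$ cannot persist as $n$ grows. Theorem 2 shows that consistency and full support are not the obstacle. Both are compatible with exact flatness.

The exact-depth priors have a cost. Most of their mass is on word templates, whose comparability graphs are threshold graphs. For uniform depth, the order template has weight only $\varepsilon=3^{-m}/\{2m(2m+1)\}$. Corollary 1 limits the loss in log prior probability, relative to (1), to a constant per actor. We do not know whether this loss can be made $o(n)$ in total, and we have not tested these priors on data.

## Appendix A: Proof of Theorem 1

### A.1 Part I: Marginal consistency

Let $\lambda\ge2$. We use the growth rule of Marchal (2008). Start with leaf $1$, and keep an extra edge above the root. Give each edge weight $1$, and give an internal node with $c$ children weight $(c-1)(\lambda-1)-1\ge0$. Choose an edge or internal node with probability proportional to its weight. Attach the next leaf to the chosen node, or to a new node subdividing the chosen edge.

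Independently give each internal node type $S$ with probability $q$ and type $P$ otherwise. Order the children of each $S$-node uniformly, by inserting each new child in a uniform position. A node subdividing an edge takes the position of the child it replaces.

**Proposition 2.** *The VSPs represented by these trees are marginally consistent. Ignoring types and orders, a given tree $t$ with leaves $[n]$ has probability $\prod_i\varphi_{c_i}/Z_n(\lambda)$, where the product is over its internal nodes and $c_i$ counts their children in $t$.*

**Proof (Proposition 2).** A tree with $n$ leaves and $r$ internal nodes has $n+r$ edges, and $\sum_i(c_i-1)=n-1$. Its total weight is therefore

$$
n+r+(n-1)(\lambda-1)-r=1+\lambda(n-1).
$$

Each leaf-labelled tree has one growth history. Along that history, a node which ends with $c$ children contributes weights whose product is $\varphi_c$. This gives the stated probability, which is invariant under relabelling. Adding a leaf does not alter the relation between two earlier actors, so the VSPs are consistent. ∎

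### A.2 Part II: Closed form prior

Put $\Phi(y)=\sum_{j\ge2}\varphi_jy^j/j!$. For any real $\lambda$, Lagrange inversion gives the formal solution of

$$
y=\xi+x\Phi(y)\tag{A.1}
$$

as $y=\xi+\sum_{r\ge1}\frac{x^r}{r!}\big(\frac{d}{d\xi}\big)^{r-1}\Phi(\xi)^r$. Expanding the powers of $\Phi$ and comparing with (2) gives $y=\sum_{k\ge1}W_k(x)\xi^k/k!$.

**Proposition 3.** *The VSP in Proposition 2 has mass function (3), and all the weights in (3) are positive.*

**Proof (Proposition 3).** Give an unordered leaf-labelled tree the weight $\prod_i x\varphi_{c_i}$. Decomposing at the root shows that the exponential generating function of these weights solves (A.1). Hence $W_k(x)$ is the total weight of trees with $k$ labelled leaves. It is positive for $x>0$, since all terms are non-negative and binary trees have positive weight.

The decomposition trees representing $v$ are obtained by expanding each node of its MDT separately. A $P$-node with $k$ children may be replaced by any tree on those children with all internal nodes of type $P$. These have total weight $W_k(1-q)$. An $S$-node may be replaced by any ordered tree of type $S$ which stacks its children in the required order. By symmetry, the total weight $W_k(q)$ is shared equally among the $k!$ orders. Multiplying over nodes gives (3). ∎

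### A.3 Part III: The converse

**Proposition 4.** *A marginally consistent family of product form equals (3) for a unique $(q,\lambda)\in(0,1)\times[2,\infty)$.*

**Proof (Proposition 4).** Uniqueness follows from (4). For existence we pass to the comparability graphs of VSPs, which are called *cographs*.

A cograph determines the MDT apart from the orders at $S$-nodes. The children of a $P$-node are connected components, and those of an $S$-node are components of the complement. Summing over the $\prod_j c_j!$ orders, a cograph $G$ on $[n]$ has probability $\omega(G)/Z_n$, where

$$
\omega(G)=\prod_{i\in P}A(c_i,n_i)\prod_{j\in S}B(c_j,n_j).
$$

These distributions are consistent. Taking complements exchanges $A$ and $B$, so each conclusion below also holds with the two exchanged.

*Step 1: the consistency equation.* Write

$$
a_n=A(2,n),\quad b_n=B(2,n),\quad R_n=\frac{Z_{n+1}}{Z_n},\quad f_n=R_n-a_{n+1},\quad g_n=R_n-b_{n+1},
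$$

and $\psi_j(N)=A(j,N)\,b_{N+1}$ for $N\ge j\ge2$.

Consistency says that the cographs extending $G$ by a vertex $*$ have total weight $R_n\omega(G)$. If $G$ is connected, its only disconnected extension has weight $a_{n+1}\omega(G)$. Its connected extensions therefore have total weight $f_n\omega(G)$. In particular $f_n>0$, and likewise $g_n>0$.

Now let $G$ have components $G_1,\dots,G_k$, with $k\ge2$ and sizes $n_1+\dots+n_k=n$. Classify its extensions by the set $I\subseteq[k]$ of components containing a neighbour of $*$, and put $n_I=\sum_{i\in I}n_i$.

If $|I|\ge2$, the component of $*$ is a connected cograph, so it is a complete join of two non-empty graphs. Deleting $*$ disconnects it, so one side of the join is $\{*\}$. There is thus exactly one extension for this $I$, in which $*$ is joined to all vertices of these components.

After division by $\prod_i\omega(G_i)$, the total weight for each $I$ is:

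* $A(k+1,n+1)$ if $I=\emptyset$;
* $A(k,n+1)f_{n_i}$ if $I=\{i\}$;
* $A(k-|I|+1,n+1)\,\psi_{|I|}(n_I)$ if $2\le|I|<k$;
* $A(k,n)\,b_{n+1}$ if $I=[k]$.

These sum to $R_nA(k,n)$. Hence, for all positive $n_1,\dots,n_k$ with sum $n$,

$$
g_nA(k,n)=A(k+1,n+1)+A(k,n+1)\sum_{i=1}^kf_{n_i}+\sum_{2\le|I|<k}A(k-|I|+1,n+1)\,\psi_{|I|}(n_I).\tag{A.2}
$$

*Step 2: affine sequences.* We begin with the differencing device of Gnedin and Pitman (2005) and McCullagh, Pitman and Winkel (2008). For $k=2$, compare (A.2) at sizes $(i+1,j)$ and $(i,j+1)$. This gives $f_{i+1}-f_i=f_{j+1}-f_j$. So $f_n=\sigma n+\tau$ for some $\sigma,\tau$. By symmetry $g_n$ is affine too.

For $k=3$, compare $(i+1,j,1)$ and $(i,j+1,1)$. This gives

$$
\psi_2(i+2)-\psi_2(i+1)=\psi_2(j+2)-\psi_2(j+1),
$$

so $\psi_2$ is affine on $N\ge2$. For $k=4$, the terms with $|I|=2$ now have a sum depending only on $n$. Comparing $(i+1,j,1,1)$ and $(i,j+1,1,1)$ then shows that $\psi_3$ is affine on $N\ge3$. Both slopes are non-negative, because the sequences are positive.

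*Step 3: $\psi_2$ is constant.* Put $\eta_N=A(3,N)/a_N=\psi_3(N)/\psi_2(N)$. Equation (A.2) with $k=2$ reads

$$
g_n\frac{a_n}{a_{n+1}}=\eta_{n+1}+\sigma n+2\tau.\tag{A.3}
$$

For $k=3$ and sizes $(1,1,n-2)$, divide (A.2) by $\eta_na_{n+1}$ and drop some positive terms to get

$$
g_n\frac{a_n}{a_{n+1}}\ge\frac{\eta_{n+1}}{\eta_n}(\sigma n+3\tau)+\frac{\psi_2(n-1)}{\eta_n}.\tag{A.4}
$$

Suppose $\psi_2$ has positive slope. Then $\eta_n$ is bounded and $\eta_{n+1}/\eta_n=1+O(1/n)$. The right side of (A.3) is $\sigma n+O(1)$. The right side of (A.4) is at least $(\sigma+\sigma')n+O(1)$ for some $\sigma'>0$. This is a contradiction. Thus $a_Nb_{N+1}=\kappa$ is constant for $N\ge2$. By symmetry, so is $b_Na_{N+1}=\kappa'$.

*Step 4: $a_N$ and $b_N$ are constant.* Step 3 gives $a_{N+2}=(\kappa'/\kappa)a_N$ and $b_{N+2}=(\kappa/\kappa')b_N$. The difference $a_N-b_N=g_{N-1}-f_{N-1}$ is affine, so it cannot grow exponentially. Hence $\kappa=\kappa'$, and $a_{N+2}=a_N$.

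Let $\zeta=a_2/a_3$. The right side of (A.3) is now affine in $n$. It equals $\zeta g_n$ at all even $n\ge2$, and therefore at all $n\ge2$. At odd $n$ it also equals $g_n/\zeta$. Since $g_n>0$, we get $\zeta=1$. So $a_N=a$ and $b_N=b$ are constant.

*Step 5: the remaining weights.* Multiplying $A(k,n)$ and $B(k,n)$ by $(a+b)^{1-k}$ leaves the priors unchanged, since $\sum_i(c_i-1)=n-1$. We may therefore assume $a+b=1$. Then $R_n=f_n+a$ is affine and $R_1=a+b=1$. So $R_n=1+\lambda(n-1)$ for some real $\lambda$, and $Z_n=Z_n(\lambda)$.

Substitute $f_n=b+\lambda(n-1)$ and $g_n=a+\lambda(n-1)$ into (A.2). Induction on $k$ shows that $A(k,n)=A_k$ does not depend on $n$, with $A_2=a$ and

$$
A_{k+1}=\big(a-kb+\lambda(k-1)\big)A_k-b\sum_{j=2}^{k-1}\binom kjA_jA_{k-j+1}.\tag{A.5}
$$

For $\lambda\ge2$ the family (3) with $q=b$ is consistent, so $W_k(a)$ satisfies (A.5). For each $k$ this is a polynomial identity in $\lambda$, and so it holds for all real $\lambda$. Hence $A(k,n)=W_k(a)$, and by symmetry $B(k,n)=W_k(b)$.

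*Step 6: $\lambda\ge2$.* Suppose $\lambda<2$. By the binomial series, near zero

$$
T(y):=1-\Phi'(y)=\big(1-(\lambda-1)y\big)^{1/(\lambda-1)},
$$

read as $\exp(-y)$ when $\lambda=1$. Let $y_*=1/(\lambda-1)$ if $\lambda>1$, and $y_*=\infty$ otherwise. This formula continues $T$ and $\Phi$ analytically along $[0,y_*)$. There $T>0$ and $T'=-T^{2-\lambda}$, and $T(y)\to0$ as $y\to y_*$.

The map $y\mapsto y-a\Phi(y)$ has derivative $b+aT>0$. It therefore has a real-analytic inverse $y(\xi)$ on its image $[0,\xi_*)$. By (A.1), the Taylor series of this inverse at zero is $\sum_kW_k(a)\xi^k/k!$. Its coefficients are positive by Step 5.

Pringsheim's theorem states that a power series with non-negative coefficients and finite positive radius of convergence is singular at that positive real point (Flajolet and Sedgewick, 2009, Theorem IV.6). So the series converges to $y(\xi)$ throughout $[0,\xi_*)$. It follows that $y''(\xi)\ge W_2(a)=a$ on this interval. However,

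$$
y''(\xi)=\frac{a\,T(y(\xi))^{2-\lambda}}{\{b+aT(y(\xi))\}^3}\longrightarrow0\qquad\text{as }\xi\to\xi_*.
$$

This contradiction shows that $\lambda\ge2$, and the family is (3) with $q=b$. ∎

### A.4 Proof of Proposition 1

By dominated convergence we may fix $q$ and $\lambda$. Let $d_n$ be the mean depth on $n$ actors. Consistency gives $d_{n+n'}\le d_n+d_{n'}$, so $d_n/n\to\mu=\inf_n d_n/n$. Suppose $\mu>0$. Since $D\le n$ and $d_n\ge\mu n$,

$$
\pi_n(D\ge\mu n/2)\ge\mu/2\qquad\text{for all }n.\tag{A.6}
$$

In the tree of Appendix A.1, remove the path from the root to leaf $1$. Let $M_1,\dots,M_Q$ be the sizes of the remaining subtrees in order of appearance, with $M_i=0$ for $i>Q$.

A subtree of size $M$, together with the edge above it, has weight $1+\lambda(M-1)$. The sizes therefore evolve as a Chinese restaurant process with discount $1-1/\lambda$ and concentration $1/\lambda$. In this process, almost surely, $Q/n\to0$ and $M_1/n$ and $M_2/n$ have positive limits (Pitman, 2006, Chapter 3).

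Each subtree grows by the original rule. Given the sizes, the subtrees thus represent independent VSPs with distributions $\pi_{M_i}$. Call their depths $D_i$. The most recent common ancestor of the first two subtrees lies on the removed path. Independently of the sizes and depths, it has type $P$ with probability $1-q$. In that case no chain meets both subtrees, so $D\le1+\sum_iD_i-\min(D_1,D_2)$. In every case $D\le1+\sum_iD_i$. Using (A.6),

$$
d_n\le1+\mathbb E\sum_{i\le Q}d_{M_i}-(1-q)(\mu/2)^3\,\mathbb E\min(M_1,M_2).
$$

For each $\mu'>\mu$ there is a constant $C$ with $d_M\le\mu'M+C$ for all $M$. As $\mathbb EQ=o(n)$, the first expectation is at most $\mu n+o(n)$. The second is asymptotic to a positive multiple of $n$. Dividing by $n$ gives $\mu<\mu$, a contradiction.

So $D/n\to0$ in mean. For any $0<x<1$, the event $\{D\le xn\}$ has prior probability tending to one and uniform probability at most $x$. This gives the claim on total variation. ∎

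## Appendix B: Proof of Theorem 2

### B.1 Part I: Marginal consistency and support

**Proposition 5.** *Each $\nu_i$ is a probability distribution on $\{0,\dots,i\}$. The variables (7) satisfy $s_i\sim\nu_i$, $s_0=0$ and $s_{i+1}-s_i\in\{0,1\}$.*

**Proof (Proposition 5).** Setting $Y=X$ in (5) gives

$$
\Gamma(X,X)=\sum_{j=0}^mX^j+X^{m+1}\sum_{k=1}^m\binom mk(X-1)^{k-1}=\sum_{j=0}^{2m}X^j.
$$

Hence $\sum_s\gamma_i(s)=1$ and $\sum_s\nu_i(s)=1$ for every $i$. Also by (5),

$$
\sum_{i,s}|\gamma_i(s)|\le m+1+\sum_{k=1}^m\binom mk2^{k-1}=m+1+\frac{3^m-1}2\le3^m.\tag{B.1}
$$

Let $F_i(s)=\sum_{r\le s}\nu_i(r)$, so that $F_i(s)=0$ for $s<0$ and $F_i(s)=1$ for $s\ge i$. We claim that

$$
F_i(s-1)\le F_{i+1}(s)\le F_i(s),\qquad0\le s\le i<2m.\tag{B.2}
$$

With $p$ in place of $\nu$, the two gaps in (B.2) are the probabilities that a Pólya word has $s_i=s$ and next letter $P$ or $S$, respectively. Each is at least $\delta$, by (6). Subtracting $\varepsilon\gamma$ changes either gap by at most $\varepsilon3^m=\delta$, by (B.1). Dividing by $1-\varepsilon>0$ proves (B.2). It holds trivially for other integers $s$.

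By (B.2), $F_{i+1}(s)\le F_i(s)\le F_{i+1}(s+1)$. So all the $F_i$ are non-decreasing, and $s_i\sim\nu_i$. If $s_i=s$, then

$$
F_{i+1}(s-1)\le F_i(s-1)<U\le F_i(s)\le F_{i+1}(s+1),
$$

and so $s_{i+1}\in\{s,s+1\}$. ∎

**Proposition 6.** *Parts 1 and 3 of Theorem 2 hold.*

**Proof (Proposition 6).** An order template starts by replacing the actors of a suborder of $w$ with antichains, which gives a VSP or the empty order. Adding an actor with a letter is a series or parallel composition. So the output is always a VSP.

Given the template and the cell probabilities, the actors' cells and times are independent and identically distributed. The relation between two actors is determined by their own cells and times and by the template. This gives invariance under relabelling and marginal consistency.

Let $n\le m$. Suppose an order template is used, and the actors occupy distinct cells among $m+1,\dots,2m$. Given any such assignment, the output has distribution $\pi_n$. Each assignment has probability $1/(2m+\alpha+\beta)_n$, so

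$$
\Pi^{(m)}_n(v)\ge\frac{\varepsilon\,m!}{(m-n)!\,(2m+\alpha+\beta)_n}\,\pi_n(v)>0.
$$

Put $c_0=\Pr(1/3\le\rho\le2/3)$. A Pólya word begins with any specified string of at most $2m$ letters with probability at least $c_09^{-m}$. Hence $\varepsilon\ge c_027^{-m}$. Now take $m=n$, and use $n!\ge(n/3)^n$ and $(2n+\alpha+\beta)_n\le\{(3+\alpha+\beta)n\}^n$. This gives part 3 with $c=c_0/\{81(3+\alpha+\beta)\}$. ∎

### B.2 Part II: The depth distribution

**Proposition 7.** *Under $\Pi_n^{(m)}$ we have $D-1\sim p_{n-1}$.*

**Proof (Proposition 7).** Let $k_1,\dots,k_{2m},k_S,k_P$ be the cell counts. Each non-negative vector of counts with sum $n$ has probability

$$
\frac{n!}{(2m+\alpha+\beta)_n}\,\frac{(\alpha)_{k_S}}{k_S!}\,\frac{(\beta)_{k_P}}{k_P!}.\tag{B.3}
$$

*Step 1: a Pólya word template gives the target distribution.* Under a word template, $D-1$ is the number of actors added with letter $S$, not counting the first actor added. Let $i$ be the largest index of an occupied core cell, with $i=0$ if there is none. Condition on $i$, which is independent of the word.

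If $i=0$, then $k_S\sim p_n$ and the actors are added in uniform order. Their letters form a Pólya word of length $n$. Its last $n-1$ letters give $D-1\sim p_{n-1}$.

If $i\ge1$, the first actor added lies in cell $i$. By (B.3), the vector $(k_1,\dots,k_{i-1},k_i-1,k_S,k_P)$ is Dirichlet-multinomial with $n-1$ trials and parameters $(1,\dots,1,\alpha,\beta)$. Sum its entries over the cells with letter $S$. Given the word, this shows that $D-1$ is binomial with $n-1$ trials and a $\mathrm{Beta}(\alpha+s_i,\beta+i-s_i)$ success probability. That beta distribution is the posterior of $\rho$ given the first $i$ letters. Averaging over the word returns $\mathrm{Beta}(\alpha,\beta)$, so again $D-1\sim p_{n-1}$.

*Step 2: reduction to the core.* Let $D_0$ be the depth of the order on the core actors. For a random template, define the formal series

$$
\mathcal G(t,z)=\sum_{(k_1,\dots,k_{2m})\ne0}t^{k_1+\dots+k_{2m}}\ \mathbb E\big[z^{D_0}\mid k_1,\dots,k_{2m}\big].
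$$

By (B.3), given $k_S$ and $k_P$, the core counts are uniform among vectors with the required sum. If the core is non-empty then $D=D_0+k_S$. If it is empty, the template plays no part. So two random templates with the same $\mathcal G$ give the same depth distribution for every $n$.

*Step 3: calculation of $\mathcal G$.* Put $X=1/(1-t)$ and $Y=1/(1-zt)$, so that $tX=X-1$ and $ztY=Y-1$.

For a word template, split the sum according to the largest occupied index $i$. Cell $i$ contributes $ztX$ if its letter is $P$, and $ztY$ if it is $S$. Each cell $j<i$ contributes $X$ or $Y$, respectively. Therefore

$$
\mathcal G_{\rm word}=zt\sum_{i=1}^{2m}\sum_{s=0}^i\Pr(s_i=s)\,X^{i-s}Y^s.\tag{B.4}
$$

For an order template, cells $1,\dots,m$ contribute $Y^m$. Let $o\subseteq[m]$ index the occupied cells among the rest. These contribute $(tX)^{|o|}z^{D(w[o])}$, and $w[o]\sim\pi_{|o|}$. Hence

$$
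\mathcal G_{\rm order}=Y^m-1+Y^m\sum_{1\le d\le k\le m}\binom mk\pi_k(D=d)\,z^d(tX)^k.
$$

Now $Y^m-1=zt(Y+\dots+Y^m)$, and

$$
z^d(tX)^k=zt\,\Big(\frac{Y-1}{Y}\Big)^{d-1}X^d(X-1)^{k-d}.
$$

Comparison with (5) gives

$$
\mathcal G_{\rm order}=zt\,(\Gamma(X,Y)-1)=zt\sum_{i=1}^{2m}\sum_{s=0}^i\gamma_i(s)X^{i-s}Y^s.\tag{B.5}
$$

By (6), $(1-\varepsilon)\nu_i+\varepsilon\gamma_i=p_i$. Equations (B.4) and (B.5) then show that the template of Definition 4 has the same $\mathcal G$ as a Pólya word. Steps 1 and 2 complete the proof. ∎

### B.3 Part III: Closed form prior

**Proposition 8.** *Part 4 of Theorem 2 holds.*

**Proof (Proposition 8).** A *configuration* consists of an assignment of actors to cells, a time order within each core cell, and one time order on all the outer actors. A particular assignment has probability

$$
\frac{(\alpha)_{k_S}(\beta)_{k_P}\prod_{i=1}^{2m}k_i!}{(2m+\alpha+\beta)_n}.
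$$

The time orders are uniform, so a particular configuration has probability

$$
\frac{(\alpha)_{k_S}(\beta)_{k_P}}{(k_S+k_P)!\,(2m+\alpha+\beta)_n}.
$$

A configuration produces $v$ exactly when its outer actors, in reverse time order, can be peeled from $v$ with their letters, and its core produces what remains. This gives (10), once we show that $K(h)$ and $L(h)$ are the expected numbers of core configurations producing $h$ under the two kinds of template.

For a word $u$, reverse the order of addition. A core configuration producing $h$ becomes a complete peeling of $h$, together with a weakly increasing sequence of cells carrying the same letters. The expected count is $K(h)$.

For an order template, suppose $j$ actors lie in cells $1,\dots,m$. They are peeled with the word $S^j$, and there are $\binom{m+j-1}{j}$ weakly increasing choices of their cells. This gives $L(h)$ in (8), provided $H$ is the expected count for cells $m+1,\dots,2m$. That is clear for orders with at most one actor.

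For $|h|\ge2$, actors sharing one of these cells must be incomparable and have the same relations to all other actors. Equivalently, they must be leaf children of the same $P$-node of $h$. Take a partition $\mathcal B$ of the actors into $k$ such blocks, allowing singletons. Let $h/\mathcal B$ be the order with one actor kept from each block. Choosing distinct cells for the blocks, and time orders within them, contributes

$$
\frac{m!}{(m-k)!}\ \pi_k(h/\mathcal B)\prod_{C\in\mathcal B}|C|!
$$

to the expected count when $k\le m$, and nothing otherwise.

There are $\Lambda(l_i,r)$ ways to divide the leaf children of a $P$-node $i$ into $r$ internally ordered blocks. In $h/\mathcal B$ that node has $c_i-l_i+r$ children. If this number is one, the node becomes a leaf, which is accounted for by $W_1=1$. The degrees of $S$-nodes are unchanged, and their leaf children are singleton blocks. Substituting (3), with $x$ marking blocks, gives (9).

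It remains to bound the work. The numbers $W_k(q)$ and $W_k(1-q)$ are computed recursively from (A.1). For the probabilities $\pi_k(D=d)$, put $\Psi_x(\xi)=\sum_{k\ge2}W_k(x)\xi^k/k!$. Let $E^S_d(\xi)$ and $E^P_d(\xi)$ be the exponential generating functions of the weights $Z_k(\lambda)\pi_k(v)$, over VSPs of depth $d$ with root type $S$ and $P$, respectively. Depths add in series and take their maximum in parallel, so

$$
\sum_dz^dE^S_d=\Psi_q\Big(z\xi+\sum_dz^dE^P_d\Big),\qquad
\sum_{d'\le d}E^P_{d'}=\Psi_{1-q}\Big(\xi+\sum_{d'\le d}E^S_{d'}\Big)\quad(d\ge1).
$$

Since $\Psi_x$ begins at degree two, these identities determine the coefficients up to $\xi^m$ recursively in polynomially many operations. This gives all the $\gamma_i$ and $\nu_i$.

The compensating word changes only when $U$ crosses one of the $O(m^2)$ numbers $F_i(s)$. So the expectation in (8) is a sum of $O(m^2)$ terms. Each $J(e,u)$ is computed by dynamic programming on the length of a prefix of $e$ and the last cell used. Each sum over peeling words has at most $n+2$ terms. Finally, (9) involves a product of fewer than $n$ polynomials of total degree at most $n$. The total work is therefore polynomial in $n$ and $m$. ∎
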